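# Fast Johnson-Lindenstrauss Embeddings of Optimal Dimension from Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson-Lindenstrauss embedding maps $\mathbb R^N$ to $\mathbb R^m$ and, with probability $1-\eta$, keeps the squared norms of $p$ unseen points within a factor $1\pm\epsilon$. For fixed $\epsilon,\eta$ and $p\le\exp(O(N^{1-\delta}))$, Bamberger and Krahmer gave an embedding of optimal dimension that transforms all $p$ points together in time $O(pN\log N)$. It uses at least $N+m^2$ random bits. We reach the dimension $m=O(\epsilon^{-2}\log(p/\eta))$ with
$$O\big(\log N+\log(p/\eta)\log\log N\big)$$
random bits, for all parameters. The best bound we know of, due to Kane, Meka and Nelson, has $\log m$ in place of $\log\log N$. If $m\le N^{1-\delta}$ and $\log(1/\eta)\le N^{\delta/200}$ for a fixed $\delta>0$, a second construction with the same guarantees transforms each single point in time $O(N\log N)$. In that range the number of bits is optimal up to a factor $O(\log\log N)$.

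## 1 Introduction – Johnson-Lindenstrauss Embeddings and Randomness

A dimension reduction often has to be fixed before the data is known, for example when several parties must apply the same map. The following notion describes such maps.

**Definition (JLE).** Let $m<N$, $p\ge1$, $\epsilon\in(0,1)$ and $\eta\in(0,\frac12)$. A random matrix $A\in\mathbb R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if every set $E\subseteq\mathbb R^N$ of $p$ points satisfies
$$\mathbb P\Big(\big|\|Ax\|^2-\|x\|^2\big|\le\epsilon\|x\|^2\ \text{ for all }x\in E\Big)\ge1-\eta .$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms have base 2. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\delta$ one depending on $\delta$. We write

$$k=\text{the least power of two that is at least }\log(8p/\eta).$$

The random bits behind $A$ are all that must be stored or shared in order to reproduce it. The usual kernel argument bounds their number from below.

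**Lemma 1 (Lower Bound).** A $(p,\epsilon,\eta)$-JLE generated from $r$ random bits has $r\ge\log(p/\eta)+\log\lfloor (N-1)/m\rfloor$.

*Proof.* Put $j=\lfloor (N-1)/m\rfloor$. The matrices of any $j$ seeds have a common nonzero kernel vector. Hence some set of $p$ points defeats at least $\min(2^r,pj)$ seeds, which forces $pj\le\eta2^r$. ∎

## 2 Goals for the Construction

We want three properties at once.

1. **Optimal embedding dimension.** We require $m=O(\epsilon^{-2}k)$; see [10, 12] for lower bounds. For maps that may depend on the data, the sharp order was recently found in [8].
2. **Fast transformation.** A single point should cost $O(N\log N)$ arithmetic operations, so that all of $E$ costs $O(pN\log N)$. As in [4], sampling the matrix is not included in this count.
3. **Few random bits.** For $m\le N^{1-\delta}$, Lemma 1 demands $\Omega_\delta(\log N+k)$ bits. We aim to come close to this.

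## 3 Existing Constructions for JLEs

Every construction in the table meets the first goal.

| Construction | Transformation time | Random bits |
|---|---|---|
| Achlioptas [1] | $O(mN)$ per point | $mN$ |
| Ailon, Liberty [2] | $O(N\log m)$ per point if $m\le N^{1/2-\delta}$ | at least $N$ |
| Bamberger, Krahmer [4] | $O(pN\log N)$ for all of $E$ if $m\le N^{1-\delta}$ and $\epsilon,\eta$ are fixed | at least $N+m^2$ |
| Kane, Meka, Nelson [10] | polynomial | $O(\log N+k\log m)$ |
| **Result 1** | $O(mN)$ per point | $O(\log N+k\log\log N)$ |
| **Result 2** | $O(N\log N)$ per point if $m\le N^{1-\delta}$ and $\log\frac1\eta\le N^{\delta/200}$ | $O(\log N+k\log\log N)$ |

Later transforms based on Kac's walk [9] or on repeated Hadamard transforms [16] also use $\Omega(N)$ bits. Wolff [17] reduced the randomness of a fast transform to $O(\epsilon^{-2}\log^3p\,\log N)$ bits, under mild conditions on the parameters.

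The closest work on the third goal is [10]. Our bound is never of larger order than theirs, because $k\log\log N\le k\log k+\log N$. Two examples with fixed $\eta$ show the gain.

- For fixed $\epsilon$ and $\log p=N^{3/4}$, the construction in [4] uses $\Omega(N^{3/2})$ bits, and [10] gives $O(N^{3/4}\log N)$. We need $O(N^{3/4}\log\log N)$.
- For $p=N$ and $\epsilon=N^{-1/4}$, the bound in [10] is $O(\log^2N)$. Ours is $O(\log N\log\log N)$.

Several of our ideas come from earlier work. Shrinking a problem in $\log\log$ many stages of increasing independence appears in [6, 10]. Reducing both the alphabet and the number of summands follows the generator of Gopalan, Kane and Meka [7]. Their seed has an overhead polynomial in $\log k$, which Proposition 3 avoids. In Section 6 we use the chaining argument of Rudelson and Vershynin [14], including Maurey's method, and the split into large and small entries from Krahmer and Ward [11].

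We need three standard facts. The distributions in the first two can be sampled in polynomial time.

- **(F1)** One can generate $n$ uniform, $q$-wise independent elements of $\{0,1\}^\ell$ from $q\max(\ell,\lceil\log n\rceil)$ bits, by evaluating a random polynomial. Any one element is computable in time polynomial in the seed length.
- **(F2)** [3, 13] From $O(\log(n/\beta))$ bits one can generate $n$ bits such that any prescribed values at any $j$ positions occur with probability at most $2^{-j}+\beta$.
- **(F3)** Let $q$ be even and let $\xi$ be a vector of $2q$-wise independent uniform signs. The Khintchine and Hanson-Wright inequalities [15] give, for a vector $c$ and a symmetric matrix $\Gamma$,
$$\|\langle\xi,c\rangle\|_{L^q}\le\sqrt q\,\|c\|,\qquad \|\xi^T\Gamma\xi-\operatorname{tr}\Gamma\|_{L^q}\lesssim\sqrt q\,\|\Gamma\|_F+q\|\Gamma\|.$$

## 4 A New Construction I – Concentration from a Short Seed

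The construction rests on a generator under which sums of bounded functions deviate no more than sums of independent terms, up to a constant factor. Each of its stages uses the following lemma.

**Lemma 2 (Few Bad Strings).** Let $\lambda\ge1$, $B\le2^\lambda k$ and $w=O(\lambda)$. From $O(k+\lambda)$ bits one can generate $\omega_1,\dots,\omega_B\in\{0,1\}^w$ with the following property. For any sets $X_g\subseteq\{0,1\}^w$ of density at most $2^{-3\lambda}$, with probability at least $1-2^{1-k-\lambda/2}$, fewer than $2k/\lambda$ indices satisfy $\omega_g\in X_g$.

*Proof.* Let $t=\lceil2k/\lambda\rceil$ and use (F2) with $\beta=2^{-wt}$. This takes $O(wt+\log(Bw))=O(k+\lambda)$ bits. Any $t$ given strings all lie in their sets with probability at most $2\cdot2^{-3\lambda t}$. There are at most $(eB/t)^t\le2^{2\lambda t}$ choices of $t$ indices. The claim follows from $\lambda t\ge\max(2k,\lambda)\ge k+\lambda/2$. ∎

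For a real function $f$ on $\{0,1\}^\ell$, the mean $\mathbb Ef$ and the variance refer to a uniform argument, and $\operatorname{osc}f=\max f-\min f$. In this section $k$ may be any positive integer.

**Proposition 3 (Generator for Sums).** Let $h\ge0$ and $\ell\ge1$ be integers and let $B=2^hk$. In time polynomial in $B$ and $\ell$, one can turn
$$O\big(\ell+h+k\log(2+\ell+h)\big)$$
random bits into strings $s_1,\dots,s_B\in\{0,1\}^\ell$ with the following property. For any functions $f_b$ with $\operatorname{Var}f_b\le\sigma^2$ and $\operatorname{osc}f_b\le2^{h/20}\sigma$, with probability at least $1-2^{-k}$,
$$\Big|\sum_{b=1}^B\big(f_b(s_b)-\mathbb Ef_b\big)\Big|\lesssim\sigma\sqrt{kB}.$$

*Proof.* Let $h_0$ be a large absolute constant. We replace $(h,\ell)$ by new parameters $(h',\ell')$ in steps of two types.

- **Type 1.** While $\ell>100\max(h,h_0)$, put $h'=h$ and $\ell'=\lceil\ell/2\rceil$.
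- **Type 2.** After that, while $h>h_0$, put $h'=h-\lceil h/10\rceil$ and $\ell'=10h$. These steps maintain $\ell\le100h$.

For each step put $\lambda=\ell'/10$, $Q=2^{h-h'}$ and $B'=B/Q$. Then $\lambda\ge\max(h,h_0)$ and $\ell=O(\lambda)$. Within each type, the values of $\lambda$ decrease geometrically.

*The generator.* In a step, divide the $B$ indices into $B'$ groups of size $Q$. Each group $g$ receives a table of strings $T_g(b,s')\in\{0,1\}^\ell$, indexed by $b\in g$ and $s'\in\{0,1\}^{\ell'}$. By (F1), we can describe the table by a string $\omega_g$ of length $O(\lambda)$, so that a uniform $\omega_g$ gives uniform, 400-wise independent entries. Draw the $\omega_g$ by Lemma 2. Generate $s'_1,\dots,s'_{B'}$ recursively from fresh bits, and output
$$s_b=T_g(b,s'_g)\qquad(b\in g).$$

When no step remains, we have $h\le h_0$ and $\ell\le100h_0$. We then draw all strings independently, using $O(k)$ bits. Summing $O(k+\lambda)$ over the steps gives the stated seed length. Only one table entry per index is ever evaluated, so the time is polynomial.

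*The invariant.* We may assume $\sigma=1$ and $\mathbb Ef_b=0$. Before each step we will have functions satisfying
$$\mathbb Ef_b=0,\qquad \mathbb Ef_b^2\le\nu\le2,\qquad \operatorname{osc}f_b\le2^{h/20},\tag{1}$$
starting with $\nu=1$. They depend only on the bits of earlier steps, on which we condition. Define
$$F_g(s')=Q^{-1/2}\sum_{b\in g}f_b\big(T_g(b,s')\big).$$
Call $g$ good if
$$|\mathbb E_{s'}F_g|\le2^{-\lambda},\qquad \mathbb E_{s'}F_g^2\le\nu+2^{-\lambda},\qquad \operatorname{osc}F_g\le2^{h'/20}.$$

We claim that a uniform $\omega_g$ makes $g$ bad with probability at most $2^{-3\lambda}$. Under a uniform $\omega_g$, each $F_g(s')$ has mean zero and second moment at most $\nu$.

In a Type 1 step, its fourth moment is at most $2^{1+h/10}$. In a Type 2 step we have $Q\ge2^{h/10}$, so the summands of $F_g(s')$ are bounded by 1 and have total variance at most 2. Expand the $j$-th power and group the terms by which indices coincide. Terms with an index occurring exactly once vanish, so
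$$\mathbb E\,F_g(s')^j\le j^j2^{j/2}\qquad\text{for even }j\le400.\tag{2}$$

By 4-wise independence, the $2^{10\lambda}$ variables $F_g(s')$ are uncorrelated, and so are their squares. By Chebyshev's inequality, the first two conditions therefore fail with probability $O(2^{h/10-8\lambda})$.

The third condition is automatic in a Type 1 step. In a Type 2 step, $\lambda=h$ and $h'\ge0.8h$. By (2) with $j=400$,
$$\mathbb P\Big(\max_{s'}|F_g(s')|>\tfrac12 2^{h'/20}\Big)\lesssim2^{10h}\,2^{-20h'}\le2^{-6\lambda}.$$
This proves the claim when $h_0$ is large.

*The error of one step.* By Lemma 2, fewer than $2k/\lambda$ groups are bad, except with probability $2^{1-k-\lambda/2}$. Put $f'_g=F_g-\mathbb E_{s'}F_g$ for good groups and $f'_g=0$ for bad ones. These functions satisfy (1) with $h'$ and $\nu+2^{-\lambda}$.

We always have $|F_g|\le\sqrt Q\,2^{h/20}$ and $Q\le2^{1+h/10}$. Hence, for every value of the strings $s'_g$,
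$$\Big|\frac1{\sqrt B}\sum_bf_b(s_b)-\frac1{\sqrt{B'}}\sum_gf'_g(s'_g)\Big|
\le\sqrt{B'}\,2^{-\lambda}+\frac{2k}\lambda\cdot\frac{Q\,2^{h/20}}{\sqrt B}
\le\sqrt k\Big(2^{-\lambda/2}+\frac4\lambda\Big).$$

These errors sum to $O(\sqrt k)$. For large $h_0$, the increments of $\nu$ sum to at most 1 and the failure probabilities to at most $2^{-k-1}$. The final functions are bounded by a constant and have independent arguments. By Hoeffding's inequality, their normalized sum is $O(\sqrt k)$ except with probability $2^{-k-1}$. ∎

## 5 A New Construction II – A JLE of Optimal Dimension

The squared coordinates of an embedded point are too large in the worst case for Proposition 3. We therefore use the generator twice, in a product $GV$.

- $V$ is a random isometry. It controls linear forms in $GVx$, and through them the total contribution of the largest coordinates.
- $G$ reduces the dimension. It controls the sum of the truncated squares.

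Split $\mathbb R^{mn}$ into $m$ blocks of length $n$. A *block sign matrix* is an $m\times mn$ matrix whose $b$-th row has entries $\pm1$ in block $b$ and zeros elsewhere.

Let $m=2^hk$. By (F1), choose a map $\chi:\{0,1\}^\ell\to\{\pm1\}^n$ with $\ell=O(\log 2n)$ whose coordinates are uniform and 400-wise independent. Draw $s_1,\dots,s_m$ by Proposition 3, and draw an independent uniform string $s_0$. Let $G$ be the block sign matrix with the signs $\chi(s_b\oplus s_0)$ in row $b$.

**Lemma 4 (From Linear Forms to Norms).** Let $v\in\mathbb R^{mn}$ be a random unit vector independent of $G$. Suppose that the following hold with an absolute constant $C_0$.

- **(a)** For each fixed block sign matrix $G_0$ and unit vector $z\in\mathbb R^m$, we have $|\langle z,G_0v\rangle|\le C_0\sqrt{k/m}$ with probability at least $1-2^{-9k}$.
- **(b)** With probability at least $1-2^{-k}$, every union $S$ of $k$ blocks has $\|v_S\|^2\le C_0k/m$.

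Then $\big|\|Gv\|^2-1\big|\lesssim\sqrt{k/m}$ with probability at least $1-3\cdot2^{-k}$.

*Proof.* Put $y=\sqrt m\,Gv$ and $w_b=m\|v_b\|^2$, where $v_b$ is the $b$-th block of $v$. Then $\sum_bw_b=m$. Let $\tau=C_1 2^{h/20}$ with a large constant $C_1$.

*Large coordinates.* We show that, outside the failure event of (b) and a further event of probability at most $2^{-k}$,
$$\sum_b(y_b^2-\tau)_+\lesssim k.\tag{3}$$

First let $k>h$ and put $s=\lceil k/(h+1)\rceil\le2k/(h+1)$. On each support of size $s$, take a $\frac12$-net of the unit sphere. Altogether these nets contain at most
$$(5em/s)^s\le2^{(2h+4)s}\le2^{8k}$$
vectors. Condition on $G$ and apply (a) to all of them. Except with probability $2^{-k}$, the $s$ largest values $y_b^2$ sum to $O(k)$. All other values are then $O(k/s)=O(h+1)$, hence at most $\tau$. This gives (3).

Now let $k\le h$, and condition on a vector $v$ satisfying the bound in (b). Then $400w_b\le400C_0h\le C_12^{h/40}$. Each $s_b\oplus s_0$ is uniform, so Khintchine's inequality for the 400th moment gives
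$$\mathbb P(y_b^2>\tau)\le(400w_b/\tau)^{200}\le2^{-5h}.$$
Since $m2^{-5h}=k2^{-4h}\le2^{-k}$, the sum in (3) is zero with the required probability.

*Truncated squares.* Condition on $s_0$ and on a vector $v$ satisfying the bound in (b). Let $J$ index the $k$ largest $w_b$. Then $\sum_{b\in J}w_b\le C_0k$, and $w_b\le C_0$ outside $J$. Put $f_b=0$ for $b\in J$, and otherwise
$$f_b(s)=\min\big(m\langle\chi(s\oplus s_0),v_b\rangle^2,\ \tau\big).$$

For $b\notin J$, Khintchine's inequality for the 4th and 22nd moments gives
$$\operatorname{Var}f_b\lesssim1,\qquad 0\le w_b-\mathbb Ef_b\lesssim\tau^{-10}\lesssim\sqrt{k/m}.$$
Also $\operatorname{osc}f_b\le\tau$. So Proposition 3 applies with a constant $\sigma$. Except with probability $2^{-k}$, it yields
$$\sum_{b\notin J}\min(y_b^2,\tau)=m+O(\sqrt{km}).$$
The truncated terms in $J$ add at most $k\tau\lesssim\sqrt{km}$. Together with (3), this gives $\|y\|^2=m+O(\sqrt{km})$. ∎

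From now on, $m$ is the least power of two that is at least $C\epsilon^{-2}k$, where $C$ is a sufficiently large absolute constant. Thus $m=\Theta(\epsilon^{-2}\log(p/\eta))$. If $m\ge N$, the identity already achieves this dimension.

**Result 1.** For all $N,p,\epsilon,\eta$ with $m<N$, there is a $(p,\epsilon,\eta)$-JLE in $\mathbb R^{m\times N}$ that can be computed in time polynomial in $N$ from $O(\log N+\log(p/\eta)\log\log N)$ random bits.

*Proof.* By (F1), let $\psi(s)\in\{\pm1\}^{m\times N}$ have uniform, pairwise independent entries, with a seed $s$ of length $O(\log N)$. Put $K=16k$ and $B=2^{\lceil20\log(2N)\rceil}K$. Draw seeds $s_1,\dots,s_B$ for $\psi$ by Proposition 3, with $K$ in place of $k$. Define an isometry $V:\mathbb R^N\to\mathbb R^{m\times B\times N}$ by
$$(Vx)_{b,r,j}=\frac{\psi(s_r)_{b,j}\,x_j}{\sqrt{mB}}.$$
The index $b$ labels the blocks, so $n=BN$. Put $A=GV$, with $G$ drawn independently.

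Fix a unit vector $x$. Each block of $v=Vx$ has squared norm $1/m$, so (b) holds.

For (a), write $\theta_{b,r,j}$ for the signs of $G_0$. Then
$$\langle z,G_0v\rangle=\frac1{\sqrt{mB}}\sum_{r=1}^Bf_r(s_r),\qquad f_r(s)=\sum_{b,j}\theta_{b,r,j}\,\psi(s)_{b,j}\,z_bx_j .$$
Each $f_r$ has mean zero, variance 1 and oscillation at most $2\sqrt{mN}\le2N\le(B/K)^{1/20}$. Proposition 3 gives (a), with failure probability $2^{-16k}$.

By Lemma 4 and the choice of $C$, the norm of $x$ is preserved except with probability $3\cdot2^{-k}\le\eta/(2p)$. A union bound over $E$ proves the JLE property. Both uses of Proposition 3 have $\ell,h=O(\log N)$, which gives the number of bits. All matrices have size polynomial in $N$. ∎

## 6 Speeding Up the JLE Using Hadamard Transforms

We keep $G$, now with $n=N/m$, and replace $V$ by a fast orthogonal matrix. This gives the main result.

**Result 2.** Fix $\delta\in(0,1)$, and assume $m\le N^{1-\delta}$ and $\log(1/\eta)\le N^{\delta/200}$. There is a $(p,\epsilon,\eta)$-JLE in $\mathbb R^{m\times N}$ that can be sampled in polynomial time from
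$$O_\delta\big(\log N+\log(p/\eta)\log\log N\big)$$
random bits, and then applied to any single point in $O_\delta(N\log N)$ operations. In particular, all $p$ points are transformed in $O_\delta(pN\log N)$ operations.

For fixed $\epsilon,\eta$ and large $N$, this covers the range $p\le\exp(O(N^{1-\delta}))$ of [4], after halving $\delta$.

Padding with zeros, we may assume $N=2^L$. We may also assume that $N$ is large in terms of $\delta$, since Result 1 handles bounded $N$. Put
$$K=16k,\qquad t=\lceil K/L\rceil,\qquad \Lambda=N^{\delta/200},$$
and let $d$ be the least power of two that is at least $\Lambda^{10}$. A *short block* is one of the $N/d$ consecutive sets of $d$ coordinates.

Let $H$ be the orthogonal, symmetric Walsh-Hadamard matrix. All diagonal matrices $D_0,D,D'$ below are independent of each other. Each has $C_\delta t$-wise independent uniform signs, with $C_\delta$ sufficiently large, and so costs $O_\delta(k+\log N)$ bits.

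**Lemma 5 (Small Submatrices).** With probability at least $1-\eta/2$, the matrix $M=HD_0H$ satisfies
$$\|M_{S,T}\|\lesssim_\delta\sqrt{\Lambda^3t/N}\qquad\text{whenever }|S|,|T|\le t.\tag{4}$$

*Proof.* Let $\xi$ be the diagonal of $D_0$. As $M$ is symmetric, it suffices to bound
$$z^TMz=\langle\xi,(Hz)^2\rangle$$
for $2t$-sparse unit vectors $z$, where the square is entrywise.

Let $Z$ consist of the $2t$-sparse vectors of norm at most 1 with entries in $N^{-1}\mathbb Z$. Then $|Z|\le N^{O(t)}$. Rounding $z$ towards zero into $Z$ changes $z^TMz$ by at most $2\sqrt{2t}/N$, so we only need to treat $Z$.

Use the metric $\|H(z-z')\|_\infty$ and the radii $r_i=2^{-i}\sqrt{2t/N}$. Every point of $Z$ is within $r_0$ of $Z_0=\{0\}$. For $1\le i\le2L$, let $Z_i\subseteq Z$ be a maximal set with pairwise distances greater than $r_i$. Distinct points of $Z$ have distance at least $N^{-3/2}$, so $Z_{2L}=Z$.

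Each $z\in Z$ has $\|z\|_1\le\sqrt{2t}$. It is therefore the mean of a random vector with values in $\{0,\pm\sqrt{2t}\,e_1,\dots,\pm\sqrt{2t}\,e_N\}$. By Hoeffding's inequality and a union bound over the coordinates, some average of $O(4^iL)$ such values is within $r_i/2$ of $z$. Distinct points of $Z_i$ get distinct averages. Hence
$$|Z_i|\le N^{O(\min(t,\,4^iL))}.$$

Link each $z\in Z_i$ to a point $z'\in Z_{i-1}$ within distance $r_{i-1}$. The vector $c=(Hz)^2-(Hz')^2$ has $\|c\|\le2r_{i-1}=4r_i$.

Put $a=\lceil\log(2/\eta)/L\rceil$, so that $a\le t$ and $a\lesssim\Lambda$. Let $q_i$ be a large even multiple of $\min(t,4^iL)+a$, with the factor depending only on $\delta$. Then $q_i\lesssim_\delta t$, so (F3) applies and gives
$$\mathbb P\big(|\langle\xi,c\rangle|>4r_i\sqrt{\Lambda q_i}\big)\le\Lambda^{-q_i/2}\le N^{-a-2}/|Z_i|.$$
Summed over all links, the failure probability is at most $2LN^{-a-2}\le\eta/2$.

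We also have $q_i\lesssim_\delta4^iL\Lambda$. Adding the $2L$ links from $z$ down to $0$ therefore gives
$$|z^TMz|\lesssim_\delta\sqrt{L^3\Lambda^2t/N}\lesssim_\delta\sqrt{\Lambda^3t/N}.\qquad∎$$

**Lemma 6 (Balanced Blocks).** Fix $M$ satisfying (4) and let $F=HD'MD$. For each unit vector $x$, with probability at least $1-2^{-K}$, every union $S$ of $K$ short blocks satisfies
$$\|(Fx)_S\|^2\le12Kd/N.\tag{5}$$

*Proof.* Choose an even $q=O_\delta(t)$ with $\Lambda^{-q/2}\le N^{-5t}$. By Markov's inequality, a random variable exceeds $\sqrt\Lambda$ times its $L^q$ norm with probability at most $N^{-5t}$.

Let $\mu$ denote the bound in (4). Let $z$ be a $t$-sparse unit vector and put $c=M^Tz$. The $t$ largest entries of $c$ have norm at most $\mu$, so every other entry has absolute value at most $\mu/\sqrt t$. Consider the sum
$$\langle z,MDx\rangle=\sum_jD_{jj}c_jx_j.$$
Apply the Cauchy-Schwarz inequality to the $t$ largest entries of $c$ and (F3) to the others. This bounds the $L^q$ norm of the sum by $O_\delta(\mu)$.

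Take a union bound over $\frac12$-nets on all supports of size $t$, which have at most $(5N)^t$ points in total. Except with probability $N^{-3t}$, the $t$ largest entries of $MDx$ have norm $O_\delta(\sqrt\Lambda\,\mu)$. Separating these entries, we obtain $MDx=f+e$ with
$$\|f\|\le1,\qquad\|f\|_\infty^2\lesssim_\delta\Lambda^4/N,\qquad\|e\|^2\lesssim_\delta\Lambda^4t/N.$$

Condition on such a $D$, and let $S$ be a union of $t$ short blocks. Then $\|(HD'f)_S\|^2$ is a quadratic form in the signs of $D'$. Its matrix $\Gamma$ is positive semidefinite, with
$$\operatorname{tr}\Gamma\le td/N,\qquad\|\Gamma\|\le\|f\|_\infty^2,\qquad\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma.$$
By (F3), its deviation from the trace has $L^q$ norm $O_\delta(t\Lambda^2\sqrt d/N)=O_\delta(\Lambda^{-3}td/N)$.

There are at most $N^t$ choices of $S$. So, except with probability $N^{-4t}$, all of them satisfy $\|(HD'f)_S\|^2\le2td/N$. For large $N$ we also have $\|e\|^2\le td/N$. Hence $\|(Fx)_S\|^2\le6td/N$.

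A union of $K$ short blocks is covered by $\lceil K/t\rceil\le2K/t$ such sets, which gives (5). Finally, $N^{-3t}+N^{-4t}\le2^{-K}$. ∎

*Proof of Result 2.* Index a short block by $\mathbb F_2^{\log d}$. For a string $s=(\theta,\alpha,\beta)$ with $\theta\in\mathbb F_2$ and $\alpha,\beta\in\mathbb F_2^{\log d}$, define the signed permutation
$$P(s)e_i=(-1)^{\theta+\langle\alpha,i\rangle}e_{i+\beta}.$$
For uniform $s$ and $u,u'\in\mathbb R^d$, averaging over $\theta$, $\alpha$ and $\beta$ gives
$$\mathbb E\langle u,P(s)u'\rangle=0,\qquad\mathbb E\langle u,P(s)u'\rangle^2=\|u\|^2\|u'\|^2/d.\tag{6}$$

Draw $B=N/d$ such strings by Proposition 3, with $K$ in place of $k$. This is possible because $B/K$ is a power of two and $B/K\ge N^{0.95\delta}/32$. Let $W$ be block diagonal with blocks $P(s_1),\dots,P(s_B)$. Let $F_1,F_2,F_3$ be copies of $F$ that share $M$ and are otherwise independent. With $G$ and $W$ drawn independently, define
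$$A=GV,\qquad V=F_3F_2^TWF_1 .$$

Applying $A$ takes nine Walsh-Hadamard transforms and $O(N)$ further operations. Sampling it takes seven diagonal matrices, the string $s_0$, and two uses of Proposition 3 with $\ell,h=O(\log N)$. This gives the stated time and number of bits.

It remains to prove the JLE property. Condition on (4), fix a unit vector $x$, and put $v=Vx$. We verify the hypotheses of Lemma 4. Note that under (5), every short block other than the $K$ heaviest has squared norm at most $12d/N$.

*Hypothesis (b).* Condition on $F_1,F_2,W$ and apply Lemma 6 to $F_3$. Since $d\le N/m$, each block of $G$ is a union of short blocks. On any $k$ blocks of $G$, the squared norm of $v$ is at most $12Kd/N+12k/m\le204k/m$.

*Hypothesis (a).* Fix $G_0$ and $z$, and condition on $F_3$. The vectors
$$u=\sqrt{m/N}\,F_2F_3^TG_0^Tz,\qquad u'=F_1x$$
have norm 1, and $\langle z,G_0v\rangle=\sqrt{N/m}\,\langle u,Wu'\rangle$. Both satisfy (5) except with probability $2\cdot2^{-K}$. Condition on such $u$ and $u'$.

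Let $J$ consist of the $K$ heaviest short blocks of $u$ and the $K$ heaviest short blocks of $u'$. By Cauchy-Schwarz, these blocks contribute at most $24Kd/N$ to $|\langle u,Wu'\rangle|$. For large $N$, this is at most $\sqrt{K/N}$.

For $r\notin J$ put $f_r(s)=\langle u_r,P(s)u'_r\rangle$, and put $f_r=0$ on $J$. Let $\sigma=12\sqrt d/N$. By (6), the $f_r$ have mean zero and variance at most $\sigma^2$. For large $N$, their oscillation is at most $2\sqrt d\,\sigma\le(B/K)^{1/20}\sigma$. Except with probability $2^{-K}$, Proposition 3 bounds their sum by
$$O(\sigma\sqrt{KB})=O(\sqrt{K/N}).$$
Thus (a) holds with an absolute constant, and with failure probability $3\cdot2^{-16k}\le2^{-9k}$.

By Lemma 4, each point of $E$ fails with conditional probability at most $\eta/(2p)$. Adding the probability $\eta/2$ that (4) fails completes the proof. ∎

## 7 Discussion

The optimal dimension and the time $O(pN\log N)$ from [4] can be obtained with a number of random bits that is within a factor $O(\log\log N)$ of the minimum. The bound on this number does not depend on $\epsilon$, and the points need not be processed together. Several restrictions remain.

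- The constants are large, as is the polynomial sampling time in Result 1.
- For $m\le(\log N)^{O(1)}$, we claim no general improvement over the seed length in [10].
- Result 2 needs $m\le N^{1-\delta}$ and excludes extremely small $\eta$.
- The full version of [4] bounds the total time by $O(pN\log m)$. This is smaller than our bound when $m=N^{o(1)}$.

For $m\le N^{1-\delta}$ and $\log(p/\eta)=O(\log N/\log\log N)$, our seed length matches Lemma 1 up to a factor depending only on $\delta$. We leave open whether an efficiently samplable JLE of optimal dimension can always do with $O(\log(pN/\eta))$ bits.
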